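# Global Convergence of Off-Policy Actor-Critic with Transition-Based Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

If the actor can represent the optimal entropy-regularized policy, then that policy is a stationary point of off-policy actor-critic under every weighting of the updates. We ask whether the weighting can be chosen so that the actor also *finds* this policy from every initialization. For linear softmax actors, the answer depends on what is weighted. A counterexample shows that no weighting of states suffices, even if it is chosen adaptively. Weighting state-action pairs does suffice, because at any wrong parameters some pair has an update that points towards the optimum. We use this fact to prove that Actor-Critic with Emphatic weightings (ACE) converges almost surely to the optimal policy when its updates are randomly masked, although masking leaves the expected update direction unchanged. The result allows a learned linear critic and assumes only that the optimal policy and optimal values are representable. We then show that placing interest only on positive temporal-difference errors, together with a change to the critic, makes actor-critic jointly convex. This gives a finite-time guarantee with no explicit dependence on the number of states or features.

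## 1. Introduction

Actor-critic methods improve a policy by local updates, and with function approximation they usually guarantee only a stationary point. Global optimality is known for tabular policies, under a wide range of state weightings (Mei et al., 2020; Laroche and Tachet des Combes, 2021). Beyond the tabular case, the standard guarantees make assumptions about many policies at once. They require a policy class that is closed under improvement (Bhandari and Russo, 2024), or features that fit the values of every policy encountered (Agarwal et al., 2021; Zanette et al., 2021; Cayci et al., 2024). Recent results for the entropy-regularized gradient flow concern settings modelled on linear MDPs (Chen et al., 2026). Representability of the optimal policy alone does not exclude poor local optima (Bhandari and Russo, 2024), which has motivated multi-step policy gradients (DeWeese and Qu, 2026).

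The off-policy setting adds a degree of freedom, because the updates can be reweighted. OffPAC weights states by the behaviour distribution (Degris et al., 2012). ACE uses emphatic weightings, and so follows the gradient of an objective specified by an *interest function* (Imani et al., 2018; Graves et al., 2023). A version with learned weightings is known to reach approximately stationary points (Zhang et al., 2020).

Graves et al. (2023) make two observations that lead to our question. Their Proposition 4 says that a point at which every state's update vanishes is stationary under all weightings. The optimal policy, when representable, is such a point. Separately, they note that interest may be random and may depend on the whole transition, which they use to recover the episodic objective. Together, these observations mean that the weighting can be changed freely during learning without moving the solution. Can this freedom be used to remove all the other attractors?

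In this work, we show that it cannot if the weighting depends only on the state, and that it can if the weighting also depends on the action. The positive answer comes from a maximum principle. At a state where the value error is extreme, the temporal-difference (TD) error of a suitable action must have the correct sign. The agent does not know which pair this is, but random interest selects it often enough. We also give a computable interest signal that, with a modified critic, yields a polynomial rate.

**Remark on Contributions:** The results, and the ideas they build on, are as follows.

1. For every positive discount, we give a problem whose optimal policy is representable but on which every sequence of state weightings is trapped (Proposition 2). Under state aggregation, we give a problem on which the true gradient is trapped for every interest function (Proposition 3). The earlier examples cited above concern a fixed objective.
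2. We prove that randomly masked ACE converges globally (Theorem 6). To our knowledge, this is the first global convergence theorem for an actor-critic with linear features and a TD critic whose representability assumptions concern only the optimum. That noise vanishing at the optimum can give global convergence was shown by Wojtowytsch (2023), who assumes that the noise is spread out. Here only finitely many update directions are available, and we prove that one of them always helps. Choosing a distribution to obtain corrective updates was proposed for Q-learning by Kumar et al. (2020).
3. We give an objective that is jointly convex in the actor and the critic, with a finite-time bound (Theorem 9). It builds on approximate linear programming (de Farias and Van Roy, 2003; Lu et al., 2021) and its regularized forms (Bas-Serrano et al., 2021; Lee et al., 2021). The new step is to place a separately parameterized actor inside the constraints. Unlike the methods of Zhan et al. (2022) and Uehara et al. (2023), it needs no representable density ratio or multiplier. In exchange, it needs several successors per sample when transitions are stochastic.

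## 2. Problem Formulation

We consider a Markov decision process with finite sets of states $\mathcal S$ and actions $\mathcal A$, where $|\mathcal A|\ge2$. It has transition probabilities $P(s'|s,a)$, rewards $r(s,a,s')$ with mean $r(s,a)$, and transition-based discounts $0\le\gamma(s,a,s')\le\bar\gamma$ for some $\bar\gamma\in(0,1)$. A zero discount ends an episode. The behaviour policy $\mu$ gives every action positive probability and induces an irreducible chain with stationary distribution $d_\mu$. For a function $h$ on states, write

$$
(\mathbf Ph)(s,a)=\sum_{s'}P(s'|s,a)\gamma(s,a,s')h(s'),\qquad (\mathbf P_\pi h)(s)=\sum_a\pi(a|s)(\mathbf Ph)(s,a).
$$

Fix an entropy coefficient $\tau>0$. The regularized value function solves $v_\pi=\sum_a\pi\,(r-\tau\log\pi+\mathbf Pv_\pi)$. The optimal value function $v_*$ is the fixed point of the contraction $v\mapsto\tau\log\sum_a\exp((r+\mathbf Pv)/\tau)$, and the optimal policy satisfies

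$$
\tau\log\pi_*(a|s)=r(s,a)+(\mathbf Pv_*)(s,a)-v_*(s). \tag{1}
$$

For an interest function $i\ge0$, the objective and the emphatic weightings are

$$
J(\pi)=\sum_sd_\mu(s)i(s)v_\pi(s),\qquad m^\top=(d_\mu i)^\top(\mathbf I-\mathbf P_\pi)^{-1},\qquad m_\eta=(1-\eta)d_\mu i+\eta m,
$$

where $\eta\in[0,1]$. We write $m_*$ for the emphatic weighting $m$ of $\pi_*$.

The actor is $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a)/\tau)$. Its scaled score is

$$
\psi(s,a)=\tau\nabla_\theta\log\pi_\theta(a|s)=\phi(s,a)-\sum_b\pi_\theta(b|s)\phi(s,b).
$$

The critic $v$ is either *exact*, $v=v_{\pi_\theta}$, or *linear*, $v(s)=v_w(s)=w^\top x(s)$. We take the features to be nonredundant, so that $\theta\mapsto\pi_\theta$ and $w\mapsto v_w$ are injective. The TD error and its conditional mean are

$$
\delta_t=R_{t+1}-\tau\log\pi_\theta(A_t|S_t)+\gamma_{t+1}v(S_{t+1})-v(S_t),\qquad \delta(s,a)=\mathbb E[\delta_t\mid S_t=s,A_t=a].
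$$

With the exact critic, the expected update from a state is $g(s)=\sum_a\pi_\theta(a|s)\delta(s,a)\psi(s,a)$. The off-policy policy gradient theorem (Graves et al., 2023, Theorem 8) gives

$$
\tau\nabla v_{\pi_\theta}=(\mathbf I-\mathbf P_{\pi_\theta})^{-1}g,\qquad \tau\nabla J=\sum_sm(s)g(s). \tag{2}
$$

ACE($\eta$) follows $\sum_sm_\eta(s)g(s)$, and $\eta=0$ is the semi-gradient of OffPAC.

**Assumption 1 (Representable optimum)** *There is a $\theta_*$ with $\pi_{\theta_*}=\pi_*$. If the critic is linear, there is also a $w_*$ with $v_{w_*}=v_*$.*

By (1), $\delta(s,a)=0$ for all pairs at these parameters. Under state aggregation with the exact critic, Assumption 1 is equivalent to the existence of a point with $g(s)=0$ for all $s$, which is the strong growth condition used by Graves et al. (2023).

We measure the errors of the critic and the actor by

$$
h=v_*-v,\qquad \ell(s,a)=\log\frac{\pi_\theta(a|s)}{\pi_*(a|s)},\qquad k(s)=\sum_a\pi_\theta(a|s)\ell(s,a)\ge0 .
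$$

**Lemma 1**

- *(a) For any critic, $\delta(s,a)=-\tau\ell(s,a)+h(s)-(\mathbf Ph)(s,a)$.*
- *(b) For the exact critic, $h=\tau k+\mathbf P_{\pi_\theta}h$, and so $h\ge\tau k\ge0$.*
- *(c) Under Assumption 1, $\psi(s,a)^\top(\theta_*-\theta)=\tau(k(s)-\ell(s,a))$.*

**Proof** Substituting (1) into the definition of $\delta$ gives (a). For the exact critic, $\delta$ has mean zero under $\pi_\theta$ in each state, so averaging (a) gives (b). Finally, $\tau\ell(s,a)$ and $\phi(s,a)^\top(\theta-\theta_*)$ differ by a function of $s$. Subtracting their means under $\pi_\theta$ gives (c). ∎

## 3. Counterexamples for State Weightings

In this section we show that reweighting states cannot give global convergence. Both examples have one parameter, with $\theta_*<0$, and rewards $r=\tau\log\pi_{\theta_*}$. Equation (1) then holds with $v_*=0$, so Assumption 1 is satisfied. The critic is exact.

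We say that an update rule is *trapped* if its direction is nonnegative on $1\le\theta\le2$. Iterates that start at $\theta\ge1$ and move by at most one per step then never leave $[1,\infty)$.

**Proposition 2 (No state weighting suffices)** *For every $\gamma\in(0,1)$ and $\tau>0$, there is a problem with one state, three actions and discounts at most $\gamma$ that satisfies Assumption 1 and on which every sequence of nonnegative state weightings is trapped.*

**Proof** Give the actions $a_0,a_1,a_2$ discounts $\gamma,\gamma,0$ and features $\tau c_a$, where $c=(0,b,b+1)$. Let $\theta_*=-1$ and $q=\pi_\theta(a_2)$. By Lemma 1(b),

$$
-v_{\pi_\theta}=\frac{\tau k}{1-\gamma+\gamma q},\qquad 
\frac{d}{d\theta}\log(-v_{\pi_\theta})=\frac{k'}{k}-\frac{\gamma q'}{1-\gamma+\gamma q},
$$

where $k'=(\theta+1)\operatorname{Var}_{\pi_\theta}(c)$.

For $\theta\ge1$ we have $\pi_\theta(a_0)\le e^{-b}$. Also $-\log\pi_*(a)\ge c_a$. Hence $k\ge b(1-e^{-b})-\log3\ge b-2$.

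Let $b\to\infty$, and let $\sigma$ be the logistic function. Uniformly on $[1,2]$, $q\to\sigma(\theta)$, and both $q'$ and $\operatorname{Var}_{\pi_\theta}(c)$ tend to $\sigma(\theta)(1-\sigma(\theta))$. So $k'/k\to0$, while the subtracted term stays bounded away from zero. For large $b$, the value therefore has positive derivative on $[1,2]$. By (2), $g>0$ there, and a state weighting can only rescale $g$. ∎

Every trapped iterate loses at least $\tau(b-2)$ in value. For the true gradient, the same difficulty occurs under state aliasing.

**Proposition 3 (No interest function suffices)** *For every $\tau>0$, there is a problem with two aliased states and two actions that satisfies Assumption 1 and on which gradient ascent on $J$ is trapped for every sequence of interest functions.*

**Proof** Both states take $a_0$ with probability $q=\sigma(\theta)$, and $\theta_*=-b$. Action $a_1$ always leads to $s_1$. Action $a_0$ leads from $s_1$ to $s_2$, and from $s_2$ back to $s_1$ with discount zero. All other discounts equal $\gamma$. Lemma 1(b) gives

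$$
-v_{\pi_\theta}(s_2)=\frac{\tau k}{1-\gamma(1-q)(1+\gamma q)},\qquad v_{\pi_\theta}(s_1)=(1+\gamma q)\,v_{\pi_\theta}(s_2),
$$

where $k=bq+\log(1+e^{-b})+q\log q+(1-q)\log(1-q)$.

As $b\to\infty$ and $\gamma\to1$, the functions $-v_{\pi_\theta}(s_1)/(\tau b)$ and $-v_{\pi_\theta}(s_2)/(\tau b)$ converge in $C^1[1,2]$ to $1+1/q$ and $1/q$. Both limits have negative derivative. For large $b$ and $\gamma$ near one, both values therefore increase on $[1,2]$, and $\nabla J\ge0$ there for every $i\ge0$. ∎

By (2), an update with state weights $c$ is locally a gradient update for the *implicit weighting* $c^\top(\mathbf I-\mathbf P_\pi)$. Graves et al. (2023) trace the failure of the semi-gradient on their counterexample to negative entries of this vector. In Proposition 3 such entries are necessary: on $[1,2]$, any step towards the optimum must have one.

## 4. A Global Convergence Theorem using Random Interest

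In this section we let the weighting depend on the action. We first show that a helpful update always exists, and then that random masking is enough to exploit it.

To treat both critics together, let $z=\theta$ and $u(s,a)=\psi(s,a)$ for the exact critic. For the linear critic, let $z=(\theta,w)$ and $u(s,a)=(\psi(s,a),x(s))$. In both cases, the expected actor-critic update from a pair is a multiple of $\delta(s,a)u(s,a)$.

### 4.1 Corrective Transitions

**Lemma 4 (Corrective transition)** *Under Assumption 1, for every $z\ne z_*$ there is a pair $(s,a)$ with*

$$
\delta(s,a)\,u(s,a)^\top(z_*-z)>0 .
$$

**Proof** First take the exact critic. By Lemma 1(b), $h\ge0$ and $h\ne0$. Let $s$ maximize $h$, and choose $a$ with $\ell(s,a)\le0$. Such an action exists because both policies sum to one. Since $\mathbf Ph\le\bar\gamma h(s)$, Lemma 1 gives

$$
\delta(s,a)\ge(1-\bar\gamma)h(s)>0,\qquad u(s,a)^\top(z_*-z)\ge\tau k(s)\ge(1-\bar\gamma)h(s)>0 .
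$$

For the linear critic, $u(s,a)^\top(z_*-z)=\tau(k(s)-\ell(s,a))+h(s)$. There are three cases.

- If $\max h>0$, choose $(s,a)$ as above. Both factors are positive.
- If $\min h<0$, let $s$ minimize $h$ and let $a$ maximize $\ell(s,\cdot)$, so that $\ell(s,a)\ge k(s)\ge0$. Then $\delta(s,a)\le(1-\bar\gamma)h(s)<0$, and the second factor is at most $h(s)<0$.
- If $h=0$, then $w=w_*$ and so $\theta\ne\theta_*$. Some pair has $\ell(s,a)<0$, and both factors are positive there. ∎

The lemma does not need an accurate critic. It also does not contradict Proposition 2, where the corrective action is outweighed by the other actions in the same state.

### 4.2 ACE with Random Masks

Fix $p\in(0,1)$, a step-size $\alpha$, batch lengths $N_n$, and a compact convex set $Z$ with $z_*$ in its interior. Let $\Pi$ be the Euclidean projection onto $Z$.

> **Algorithm 1: Masked ACE.** For $n=1,2,\dots$:
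>
> 1. Draw independent Bernoulli($p$) variables $\xi_n(s,a)$, one for each pair.
> 2. Holding $z_n$ fixed, follow $\mu$ for $N_n$ further steps, indexed from $t=0$. Compute $\rho_t=\pi_{\theta_n}(A_t|S_t)/\mu(A_t|S_t)$ and
> $$F_0=i(S_0),\qquad F_t=i(S_t)+\gamma_t\rho_{t-1}F_{t-1},\qquad M_t=(1-\eta)i(S_t)+\eta F_t .$$
> 3. Set $z_{n+1}=\Pi(z_n+\alpha\hat G_n)$, where
> $$\hat G_n=\frac1{N_n}\sum_{t<N_n}\xi_n(S_t,A_t)\,M_t\,\rho_t\,\delta_t\,u(S_t,A_t).$$

Without the mask this is batched ACE, and for $\eta=1$ its linear critic is emphatic TD(0). For $\eta=0$, the mask is exactly a random, transition-based interest signal. For $\eta>0$, it multiplies the trace and is not fed into it. The trace is not clipped and may have unbounded variance.

The batch estimates

$$
G(z,\xi)=\sum_{s,a}\xi(s,a)\,m_\eta(s)\,\pi_\theta(a|s)\,\delta(s,a)\,u(s,a).
$$

The average $\bar G(z)$ of this vector over masks is $p$ times the expected update of ACE. Let $\mathcal F_n$ be the history before $\xi_n$ is drawn, and let $e_n=\hat G_n-G(z_n,\xi_n)$.

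**Lemma 5** *There are constants $C$ and $\beta>0$ such that $\mathbb E[\|e_n\|\mid\mathcal F_n,\xi_n]\le CN_n^{-\beta}$. The exponent $\beta$ depends only on $\bar\gamma$ and $\min_{s,a}\mu(a|s)$.*

The proof is in Appendix A.

**Theorem 6 (Global Convergence of Masked ACE)** *Suppose that Assumption 1 holds, $i>0$ and $N_n\ge n^{2/\beta}$. Let the critic be exact or tabular with any $\eta\in[0,1]$, or linear with $\eta=1$. Then there is an $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$ and every $z_1\in Z$, the iterates of Algorithm 1 converge to $z_*$ almost surely.*

**Proof** Write $\Delta=z-z_*$. For each mask, $G(\cdot,\xi)$ is smooth and vanishes at $z_*$, so $\|G(z,\xi)\|\le C\|\Delta\|$ on $Z$. Constants $C$ may change from line to line and do not depend on $\alpha\le1$ or $n$.

*Step 1: the expected update is locally stable.* Since $\delta=0$ at $z_*$, the Jacobian of $\bar G$ there is

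$$
\mathbf A=p\sum_{s,a}m_\eta(s)\pi_*(a|s)\,u(s,a)\,\nabla_z\delta(s,a)^\top .
$$

The matrix $\Sigma=\sum_{s,a}m_\eta\pi_*\psi\psi^\top$ is positive definite, because $m_\eta>0$ and the features are nonredundant.

For the exact critic, $h\ge0$ vanishes at $\theta_*$, so its gradient vanishes there too. Lemma 1(a) gives $\nabla\delta=-\psi$, and so $\mathbf A=-p\Sigma$.

For the linear critic, $\nabla\delta=(-\psi,\mathbf Px-x)$. The lower left block of $\mathbf A$ vanishes because $\sum_a\pi_*\psi=0$. With $X$ the critic's feature matrix, the diagonal blocks are $-p\Sigma$ and $-pX^\top\mathbf KX$, where

$$
\mathbf K=\operatorname{diag}(m_\eta)(\mathbf I-\mathbf P_{\pi_*}).
$$

This matrix has nonpositive off-diagonal entries and positive row sums. If $X=\mathbf I$, its eigenvalues have positive real part by Gershgorin's theorem. If $\eta=1$, its column sums $d_\mu i$ are also positive, so $\mathbf K+\mathbf K^\top$ is strictly diagonally dominant and positive definite. This is the argument of Sutton et al. (2016). In every case, all eigenvalues of $\mathbf A$ have negative real part.

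*Step 2: nearby iterates are captured.* Choose $Q\succ0$ with $Q\mathbf A+\mathbf A^\top Q=-\mathbf I$, and let $|y|^2=y^\top Qy$. There are $c,\kappa>0$ such that $Z$ contains $\{|\Delta|\le2\kappa\}$ and $\Delta^\top Q\bar G(z)\le-2c|\Delta|^2$ whenever $|\Delta|\le\kappa$. For small $\alpha$ and $|\Delta|\le\kappa$, the point $z+\alpha G(z,\xi)$ lies in $Z$, and

$$
\mathbb E_\xi|\Delta+\alpha G(z,\xi)|^2\le(1-4c\alpha+C\alpha^2)|\Delta|^2\le(1-c\alpha)^2|\Delta|^2 .
$$

The projection is nonexpansive, so $z_{n+1}$ is then within $\alpha\|e_n\|$ of $z_n+\alpha G(z_n,\xi_n)$. Jensen's inequality and Lemma 5 give

$$
\mathbb E[\,|\Delta_{n+1}|\mid\mathcal F_n]\le(1-c\alpha)|\Delta_n|+Cn^{-2}\qquad\text{when }|\Delta_n|\le\kappa .
$$

Let $t_n=C\sum_{j\ge n}j^{-2}$. Suppose $n$ is large enough that $t_n\le\kappa/4$, and that $|\Delta_n|\le\kappa/4$. The process

$$
|\Delta_j|+t_j+c\alpha\sum_{l=n}^{j-1}|\Delta_l|,\qquad j\ge n,
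$$

stopped when $|\Delta_j|$ first exceeds $\kappa$, is a nonnegative supermartingale that starts at most at $\kappa/2$. By the maximal inequality, it is stopped with probability at most $1/2$. It also converges almost surely, so $\sum_l|\Delta_l|<\infty$ when it is never stopped. The iterates therefore converge to $z_*$ with conditional probability at least $1/2$.

*Step 3: distant iterates can be steered.* Let $Z'=\{z\in Z:|\Delta|\ge\kappa/4\}$, and let $1_{s,a}$ be the mask that keeps only $(s,a)$. By Lemma 4, the continuous function

$$
\max_{s,a}\;G(z,1_{s,a})^\top(z_*-z)
$$

is positive on the compact set $Z'$. It is therefore at least some $\zeta>0$ there, and $\zeta$ does not depend on $\alpha$.

Call iteration $n$ *corrective* if $\xi_n$ is the mask of the first maximizing pair and $\|e_n\|\le\zeta/(4\operatorname{diam}Z)$. By Lemma 5 and Markov's inequality, for all large $n$ this has conditional probability at least

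$$
p_0=\tfrac12\,p(1-p)^{|\mathcal S||\mathcal A|-1}.
$$

For small $\alpha$, a corrective iteration that starts in $Z'$ satisfies

$$
\|\Delta_{n+1}\|^2\le\|\Delta_n\|^2-2\alpha\zeta+\tfrac12\alpha\zeta+C\alpha^2\le\|\Delta_n\|^2-\alpha\zeta .
$$

Fix an integer $L>(\operatorname{diam}Z)^2/(\alpha\zeta)$. Then $L$ consecutive corrective iterations cannot all start in $Z'$. So, from any point, the iterates reach $Z\setminus Z'$ within $L$ iterations with conditional probability at least $p_0^L$.

*Step 4: conclusion.* Let $E$ be the event that $z_n\to z_*$. Steps 2 and 3 show that $\Pr(E\mid\mathcal F_n)\ge p_0^L/2$ for all large $n$. By Lévy's zero-one law, the left side converges almost surely to the indicator of $E$. Hence $\Pr(E)=1$. ∎

**Remark:** The proof applies to any mask distribution that has constant mean and gives each $1_{s,a}$ positive probability. For example, one may keep a single uniformly chosen pair. With two actions and the exact critic, it is enough to mask states. This is because $\delta$ and $\psi$ both have mean zero, so the two actions' updates are positive multiples of each other. Masking states therefore solves the problem of Proposition 3, which no interest function can.

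### 4.3 Summary

Random masks preserve the expected direction of ACE but change its limit. Every point other than the optimum admits a mask that moves it closer, and the optimum is fixed by all masks. The emphatic weighting is needed only for the local stability of a general linear critic. The theorem is asymptotic: its proof gives only an exponential bound on the time before capture.

## 5. A Convex Actor-Critic using the Sign of the TD Error

In this section we replace random interest by a signal that the agent can compute. The actor is updated only when the TD error is positive, an idea used by van Hasselt and Wiering (2007) and Oh et al. (2018). We pair it with a critic that makes the joint problem convex.

### 5.1 The Objective

Let the critic be linear, let $\nu(s,a)=d_\mu(s)\mu(a|s)$, and write $y_+=\max(y,0)$. For $\varepsilon>0$, define

$$
\mathcal L(\theta,w)=\sum_sd_\mu(s)i(s)v_w(s)+\frac1{2\varepsilon}\sum_{s,a}\nu(s,a)\,\delta(s,a)_+^2 .
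$$

The second term is a one-sided version of the path consistency loss of Nachum et al. (2017). We also use

$$
\mathcal K(\theta)=\sum_sm_*(s)\,\mathrm{KL}\big(\pi_*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big),\qquad C_*=\sum_{s,a}\frac{(m_*(s)\pi_*(a|s))^2}{\nu(s,a)} .
$$

The constant $C_*$ measures coverage of the optimal policy only. It involves the expected emphasis $m_*/d_\mu$, so it is finite even when the emphatic trace has infinite variance.

**Proposition 7** *The function $\mathcal L$ is jointly convex, and for all $(\theta,w)$,*

$$
\tau\mathcal K(\theta)\le\mathcal L(\theta,w)-J(\pi_*)+\tfrac12\varepsilon C_* .
$$

**Proof** The function $-\log\pi_\theta(a|s)$ is convex in $\theta$, so $\delta(s,a)$ is jointly convex. Composing it with the convex nondecreasing function $y_+^2$ preserves convexity.

Multiply Lemma 1(a) by $m_*\pi_*$ and sum. Since $m_*^\top(\mathbf I-\mathbf P_{\pi_*})=(d_\mu i)^\top$,

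$$
\sum_{s,a}m_*\pi_*\,\delta=\tau\mathcal K(\theta)+J(\pi_*)-\sum_sd_\mu i\,v_w .
$$

The bound follows from $m_*\pi_*\delta\le\nu\delta_+^2/(2\varepsilon)+\varepsilon(m_*\pi_*)^2/(2\nu)$. ∎

The divergence $\mathcal K$ in turn controls the value. Let $\Lambda=\max_{s,a}\log(1/\pi_*(a|s))$.

**Lemma 8** *For every $\theta$, $\;J(\pi_*)-J(\pi_\theta)\le\dfrac{24\Lambda}{1-\bar\gamma}\,\tau\mathcal K(\theta)$.*

The proof is in Appendix B.

### 5.2 A Finite-Time Guarantee

At each iteration, draw $(S,A)\sim\nu$ independently, together with $B$ independent successors. Let $\hat\delta$ be the average of their TD errors, and let $\hat x$ be the average of their discounted features $\gamma(S,A,S')x(S')$. Update

$$
\begin{aligned}
\theta&\leftarrow\theta+\alpha\,\hat\delta_+\,\psi(S,A),\\
w&\leftarrow w+\alpha\big[\hat\delta_+\,(x(S)-\hat x)-\varepsilon\, i(S)x(S)\big].
\end{aligned} \tag{3}
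$$

The actor update is that of OffPAC with transition-based interest $\mathbf 1\{\hat\delta>0\}/\rho$. The critic takes a one-sided residual-gradient step (Baird, 1995) and is also pulled slowly downwards. No projection is used.

**Theorem 9 (Finite-Time Global Convergence)** *Suppose $\|\phi(s,a)\|\le1$ and $\|x(s)\|\le1$. Run (3) from $z_1$ with $\alpha=1/32$, and let $\bar\theta$ be the average of $\theta_1,\dots,\theta_N$. For any $z^\circ=(\theta^\circ,w^\circ)$,*

$$
\tau\,\mathbb E\mathcal K(\bar\theta)\le\sum_sd_\mu i\,(v_{w^\circ}-v_*)+\frac1\varepsilon\left(\frac{16\|z_1-z^\circ\|^2}{N}+\mathbb E\,\hat\delta(z^\circ)_+^2\right)+\varepsilon C_* . \tag{4}
$$

*In particular, suppose Assumption 1 holds. Let $W>0$ bound $\|z_1-z_*\|$, and let $\sigma_*^2$ be the variance of a single TD error at $z_*$. With $\varepsilon^2=(16W^2/N+\sigma_*^2/B)/C_*$,*

$$
J(\pi_*)-\mathbb EJ(\pi_{\bar\theta})\le\frac{48\Lambda}{1-\bar\gamma}\sqrt{C_*\left(\frac{16W^2}{N}+\frac{\sigma_*^2}{B}\right)} . \tag{5}
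$$

**Proof** Write (3) as $z_{n+1}=z_n-\alpha y_n$, where $y_n=\hat\delta_+\nabla\hat\delta+\varepsilon i(S)(0,x(S))$. Since $\|\nabla\hat\delta\|^2\le8$,

$$
\|y_n\|^2\le16\hat\delta_+^2+2\varepsilon^2i(S)^2 .
$$

Let $\hat\delta^\circ$ be the averaged TD error of the same sample at $z^\circ$, and let $V_n=i(S)(v_{w_n}-v_{w^\circ})(S)$. By convexity of $\hat\delta$,

$$
y_n^\top(z_n-z^\circ)\ge\varepsilon V_n+\hat\delta_+(\hat\delta-\hat\delta^\circ)\ge\varepsilon V_n+\tfrac34\hat\delta_+^2-(\hat\delta_+^\circ)^2 .
$$

Expanding the square and using $8\alpha=1/4$ gives

$$
\|z_{n+1}-z^\circ\|^2\le\|z_n-z^\circ\|^2-2\alpha\Big[\varepsilon V_n+\tfrac12\hat\delta_+^2-(\hat\delta^\circ_+)^2-\alpha\varepsilon^2i(S)^2\Big].
$$

By Jensen's inequality, $\mathbb E[\hat\delta_+^2\mid z_n]\ge\sum\nu\,\delta_+^2$. Also $\mathbb E\,i(S)^2\le C_*$, because $m_*\ge d_\mu i$ and $\sum_a\pi_*^2/\mu\ge1$. Taking expectations, summing over $n$ and dividing by $2\alpha\varepsilon N$, we obtain

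$$
\frac1N\sum_{n=1}^N\mathbb E\mathcal L(z_n)\le\sum_sd_\mu i\,v_{w^\circ}+\frac{16\|z_1-z^\circ\|^2}{\varepsilon N}+\frac{\mathbb E(\hat\delta_+^\circ)^2}{\varepsilon}+\frac{\varepsilon C_*}{32}.
$$

Proposition 7 and the convexity of $\mathcal K$ give (4).

At $z^\circ=z_*$, the first term of (4) vanishes. Each TD error has conditional mean zero by (1), so $\mathbb E(\hat\delta^\circ_+)^2\le\sigma_*^2/B$. Substituting $\varepsilon$ and applying Lemma 8 gives (5). ∎

For deterministic transitions, $\sigma_*=0$ and one successor suffices. Under Assumption 1, $\Lambda\le\log|\mathcal A|+2\|\theta_*\|/\tau$. Inequality (4) does not need Assumption 1, so it also covers approximate representability. The dependence of (5) on $W$, $C_*$ and $N$ cannot be improved in general.

**Proposition 10** *For any $W,C>0$, any $N\ge1$ and any algorithm using $N$ samples, there is a problem satisfying the conditions of (5), with $\sigma_*=0$, $C_*\le C$, $\Lambda\le3$ and all discounts zero, on which the expected suboptimality is at least $W\sqrt{C/N}/16$.*

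The proof is in Appendix C.

### 5.3 Summary

Keeping only positive TD errors and pulling the critic downwards gives a convex problem whose minimizers are near-optimal policies for small $\varepsilon$. The update has no emphatic trace, but the emphatic weighting reappears at its solution. With a tabular critic, set $\omega=\nu\delta_+/\varepsilon$. Then $\nabla_w\mathcal L=0$ reads

$$
\sum_a\omega(s',a)=d_\mu(s')i(s')+\sum_{s,a}\omega(s,a)P(s'|s,a)\gamma(s,a,s'),
$$

which is the emphatic recursion for the policy proportional to $\omega$.

## 6. Conclusion

We asked whether off-policy actor-critic can be reweighted so that it always finds a representable optimal policy. State weightings and interest functions cannot do this, while transition-based weightings can. Random masks make ACE globally convergent without changing its expected direction. Interest in positive TD errors, with a modified critic, gives a convex problem and a polynomial rate. Neither result assumes anything about how well the features fit suboptimal policies.

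Two limitations remain. Theorem 6 uses a projection and growing batches, and gives no useful bound on the time to leave a trap. Theorem 9 needs repeated successors in stochastic environments. We do not know whether a simple, computable interest signal gives a polynomial rate with an unmodified TD critic.

## Appendix A. Proof of Lemma 5

Fix $z\in Z$, the mask $\xi$, the starting state and $N=N_n$. All constants are uniform in these choices. For $t\ge j$, let

$$
Y_t^j=i(S_{t-j})\Big(\prod_{l=t-j}^{t-1}\rho_l\gamma_{l+1}\Big)\,\xi(S_t,A_t)\,\rho_t\,\delta_t\,u(S_t,A_t),
$$

and let $Y_t^j=0$ for $t<j$. Given the history up to $S_{t-j}$, the mean of $Y_t^j$ is $y_j(S_{t-j})$, where

$$
y_j=i\,\mathbf P_{\pi_\theta}^jg_\xi,\qquad g_\xi(s)=\sum_a\xi\,\pi_\theta\,\delta\,u .
$$

With $c_0=1$ and $c_j=\eta$ for $j\ge1$, unrolling $M_t$ and $m_\eta$ gives

$$
\hat G-G=\sum_{j\ge0}c_jE_j,\qquad E_j=\frac1N\sum_{t<N}Y_t^j-\sum_sd_\mu(s)y_j(s).
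$$

We bound $E_j$ in two ways. Each ratio $\rho_l$ has conditional mean one, so $\mathbb E\|E_j\|\le C\bar\gamma^j$.

For the second bound, let $\mu_0=\min_{s,a}\mu(a|s)$, so that $\|Y_t^j\|\le C\mu_0^{-j}$. The error $E_j$ has three parts.

- Revealing one transition at a time writes $Y_t^j-y_j(S_{t-j})$ as a sum of $j+1$ terms. Each is a martingale difference sequence in $t$, bounded by $C\mu_0^{-j}$. Together they contribute at most $C(j+1)\mu_0^{-j}N^{-1/2}$ in expectation.
- The centred terms $y_j(S_{t-j})-\sum_sd_\mu y_j$ contribute at most $CN^{-1/2}$. Indeed, the Poisson equation of the finite irreducible chain writes their sum as a martingale with bounded increments plus a bounded remainder.
- The terms with $t<j$ contribute at most $Cj/N$.

Hence $\mathbb E\|E_j\|\le C(j+1)\mu_0^{-j}N^{-1/2}$. Choose $\lambda\in(0,1)$ with $\bar\gamma^{1-\lambda}\mu_0^{-\lambda}<1$. Taking the geometric mean of the two bounds with weights $1-\lambda$ and $\lambda$, and summing over $j$, proves the lemma with $\beta=\lambda/2$. ∎

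## Appendix B. Proof of Lemma 8

Write $\pi=\pi_\theta$ and $h=v_*-v_\pi$. Since $k\le\Lambda$, Lemma 1(b) gives $0\le h\le\bar h$, where $\bar h=\tau\Lambda/(1-\bar\gamma)$.

Fix $s$, and let $D=\sum_a\big(\sqrt{\pi(a|s)}-\sqrt{\pi_*(a|s)}\big)^2$. We use two standard inequalities for distributions $\mathsf p,\mathsf q$ with squared Hellinger distance $D$:

$$
D\le\mathrm{KL}(\mathsf q\|\mathsf p),\qquad \mathrm{KL}(\mathsf p\|\mathsf q)\le\big(2+\log\max(\mathsf p/\mathsf q)\big)D .
$$

The second is Lemma 4 of Yang and Barron (1998). As $\Lambda\ge\log2$, it gives $k(s)\le4\Lambda D$.

Draw an action and a successor $S'$ from $s$. Set $H=h(S')$ with probability equal to the discount of the transition, and $H=0$ otherwise. Let $\mathsf p$ and $\mathsf p_*$ be the laws of this experiment under $\pi$ and $\pi_*$. They differ only in the choice of action, so their squared Hellinger distance is $D$.

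Put $Y=H-h(s)$. Then $Y\le\bar h$ and $\mathbb E_\pi Y=-\tau k(s)$. From

$$
\mathsf p-\mathsf p_*=(\sqrt{\mathsf p}-\sqrt{\mathsf p_*})^2+2\sqrt{\mathsf p_*}(\sqrt{\mathsf p}-\sqrt{\mathsf p_*})
$$

and the Cauchy–Schwarz inequality,

$$
-\mathbb E_*Y\le\tau k(s)+\bar hD+2\sqrt{D\,\mathbb E_*Y^2}.
$$

Let $f(y)=y+y^2/\bar h$. Then $f(0)=0$ and $1\le f'\le3$ on $[0,\bar h]$, so

$$
\begin{aligned}
f(h(s))-(\mathbf P_{\pi_*}f(h))(s)&=-f'(h(s))\,\mathbb E_*Y-\mathbb E_*Y^2/\bar h\\
&\le3\tau k(s)+3\bar hD+6\sqrt{D\,\mathbb E_*Y^2}-\mathbb E_*Y^2/\bar h\\
&\le3\tau k(s)+12\bar hD\\
&\le24\bar h\,\mathrm{KL}\big(\pi_*(\cdot|s)\,\|\,\pi(\cdot|s)\big).
\end{aligned}
$$

Multiply by $m_*(s)$ and sum over $s$. The left side becomes $\sum_sd_\mu i\,f(h)$, which is at least $\sum_sd_\mu i\,h=J(\pi_*)-J(\pi)$. ∎

## Appendix C. Proof of Proposition 10

Take two states, two actions, a uniform behaviour policy and zero discounts. Every transition leads to $s_1$ with probability $1/(2N)$, and otherwise to $s_0$. The actor features are $\pm1$ at $s_1$ and zero at $s_0$, and $x\equiv1$. Set

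$$
\tau=W,\qquad \theta_*\in\{-W,W\},\qquad r=\tau\log\pi_{\theta_*},\qquad i(s_1)=\sqrt{CN},\qquad i(s_0)=0,\qquad z_1=0 .
$$

Then $w_*=0$, $\sigma_*=0$, $C_*\le C$ and $\Lambda=\log(1+e^2)\le3$.

With probability at least $1/2$, no sample starts at $s_1$. On this event the data have the same law for both signs of $\theta_*$. The two optimal policies at $s_1$ are at total variation distance $\tanh1$. By Pinsker's inequality, any output therefore has $k(s_1)\ge\frac12\tanh^21>\frac14$ on average over the two signs. Its suboptimality is

$$
\tau\,d_\mu(s_1)\,i(s_1)\,k(s_1)=\tfrac12W\sqrt{C/N}\;k(s_1).
$$

For one of the two signs, the expected suboptimality is at least $W\sqrt{C/N}/16$. ∎
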